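# Stochastic Multiobjective Optimization: A Short Proof of the Fliege–Xu Theorem on Sample Average Approximation

Claude

*Autonomous unpublished manuscript*

**Abstract** We consider the sample average approximation (SAA) of a stochastic multiobjective problem with a compact feasible set and independent, identically distributed samples. Under Hölder and exponential moment conditions, Fliege and Xu proved that the scalarized SAA problems give nearly correct optimal values and solutions, uniformly over normalized weights, except with exponentially small probability. We give a short proof that uses only monotone convergence, Markov's inequality and compactness. As in their formulation, the random objectives are bounded below. In addition, we need only continuity of the objectives and of their expectations, and an exponential moment at each feasible point. The proof does not pass through a uniform law of large numbers, which can fail under these assumptions. It treats the max-norm scalarization and its smoothing together.

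**Keywords** Stochastic multiobjective programming · Sample average approximation · Scalarization · Exponential convergence

## 1 Introduction

In a stochastic multiobjective problem, several expected costs are to be minimized at once. When the expectations cannot be computed, they are commonly replaced by sample averages, and the resulting problem is solved through a family of weighted scalar problems. One then needs to know that a single sample serves all the weights.

Fliege and Xu [1] established this for the weighted max-norm. Their main theorem [1, Theorem 4.1] assumes a compact feasible set, pointwise exponential moments, and a Hölder modulus with an exponential moment. It states that an error of fixed size in the optimal values or solutions has a probability that decays exponentially in the sample size. They obtain the same conclusion for a smoothed max-norm [1, Theorem 5.2].

The probabilistic work in [1] is done by the uniform exponential law of large numbers of Shapiro and Xu [2, Theorem 5.1]. The usual proof of that law chooses a net adapted to the Hölder condition. It applies Cramér's large deviation bound to both tails at each net point, and again to the sample mean of the Hölder modulus. It then checks that the rate functions are positive and adds up the errors.

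Exponential bounds for single objective problems were derived earlier from large deviation theory by Kaniovski, King and Wets [3]. More recent analyses use chaining [4] or Vapnik–Chervonenkis theory [5], and these also proceed through uniform convergence. Súkeník and Lampert [6] showed that uniform bounds, once available, carry over to all Lipschitz scalarizations simultaneously.

Our starting point is that the scalarizations in [1] are monotone, so uniform convergence is more than is needed. Underestimation of the objectives must be excluded on the whole feasible set, but this requires no exponential moment, because the objectives in [1] are bounded below. Overestimation must be excluded only at finitely many points. The Hölder modulus plays no part in either step.

The contributions of this paper are the following.

1. We prove [1, Theorems 4.1 and 5.2] together from one elementary lemma (Lemma 3.1 and Theorem 3.1). The Hölder condition and the moment condition on its modulus are replaced by continuity of the objectives and their expectations. The constants do not depend on the smoothing parameter.
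2. Under the Hölder and moment conditions of [1], the same lemma gives the uniform law in a few lines, and the lower bound can then be dropped (Corollary 3.1). Under our weaker conditions, the uniform law can fail (Example 3.1).

The ingredients are classical. Suprema over shrinking balls, followed by a finite subcover, come from Wald's consistency proof [7], and the exponential Markov inequality is Chernoff's method [8]. Their combination is familiar from the large deviation theory of estimators (see, e.g., [9]), and we do not claim the statement of Lemma 3.1 as new. The unequal treatment of the two directions of error is present in [7] and in epi-convergence arguments [10]. Light lower tails of nonnegative variables [11] and finite approximately dominating sets [12] are also well known. What we add is the reduction of the theorem to these ingredients, and a proof of the lemma in a single limit, with one parameter serving as both Wald's radius and Chernoff's exponent.

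Section 2 sets up the problem, and Sect. 3 contains the proof. Section 4 records a direct proof of the deterministic smoothing estimate of [1].

## 2 Preliminaries

### 2.1 Notation

We write $\|\cdot\|$ for the Euclidean norm, $\mathbf 1$ for the vector of ones, and $\mathbb R^n_{++}$ for the set of vectors with positive components. The relations $y\preceq y'$ and $y\prec y'$ mean that $y_i\le y_i'$ and $y_i<y_i'$, respectively, for all $i$. We put $d(x,D):=\inf_{y\in D}\|x-y\|$ and $\mathbb D(D_1,D_2):=\sup_{x\in D_1}d(x,D_2)$. A feasible point is *$\delta$-optimal* if its objective value exceeds the optimal value by at most $\delta$.

### 2.2 Problem Statement

Let $X\subseteq\mathbb R^m$ be nonempty and let $\xi$ be a random vector with values in $\Xi$. Let $f:X\times\Xi\to\mathbb R^n$ be such that $f(x,\cdot)$ is measurable and $f(x,\xi)$ is integrable for every $x\in X$. For independent copies $\xi^1,\xi^2,\dots$ of $\xi$, set

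$$F(x):=\mathbb E[f(x,\xi)],\qquad \hat f^N(x):=\frac1N\sum_{j=1}^N f(x,\xi^j).$$

The scalarized SAA problem in [1, (18)] is posed with a reference point $u\in\mathbb R^n$ satisfying

$$u\prec f(x,\xi)\quad\text{for all }(x,\xi)\in X\times\Xi. \tag{1}$$

We keep this standing assumption everywhere except in Corollary 3.1. It implies that $u\preceq F(x)$ and $u\preceq\hat f^N(x)$.

### 2.3 Scalarizations

For $\omega\in\mathbb R^n_{++}$, the weighted max-norm and its smoothing [1, 13] are

$$s_{\omega,0}(y):=\|\operatorname{diag}(\omega)(y-u)\|_\infty,\qquad s_{\omega,t}(y):=t\log\sum_{i=1}^n e^{\omega_i(y_i-u_i)/t}\quad(t>0).$$

For $t\ge0$, the true problem and the SAA problem are

$$v(\omega,t):=\inf_{x\in X}s_{\omega,t}(F(x)), \tag{2}$$

$$v^N(\omega,t):=\inf_{x\in X}s_{\omega,t}(\hat f^N(x)). \tag{3}$$

The main proof uses only one property of these functions. For $t,\epsilon\ge0$ and $y,y'\succeq u$,

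$$y\preceq y'+\epsilon\mathbf 1\quad\Longrightarrow\quad s_{\omega,t}(y)\le s_{\omega,t}(y')+\epsilon\|\omega\|. \tag{4}$$

Indeed, $\omega_i(y_i-u_i)\le\omega_i(y_i'-u_i)+\epsilon\|\omega\|$ for each $i$. Both $\max_i a_i$ and $t\log\sum_i e^{a_i/t}$ are nondecreasing in each $a_i$, and adding a constant to all the $a_i$ adds that constant to their values.

## 3 Sample Average Approximation

All of the probability theory that we need is in the following lemma. The suprema in it are measurable, since by continuity they can be taken over countable sets.

**Lemma 3.1** *Let $K\subset\mathbb R^m$ be nonempty and compact. Let $h:K\times\Xi\to\mathbb R$ be continuous in its first argument and measurable in its second. Suppose that $\mathbb E[\max_{x\in K}e^{\tau h(x,\xi)}]<\infty$ for some $\tau>0$, and that $\mathbb E[h(x,\xi)]<0$ for every $x\in K$. Then there are $c,\beta>0$ such that*

$$\operatorname{Prob}\Big\{\max_{x\in K}\sum_{j=1}^N h(x,\xi^j)\ge0\Big\}\le ce^{-\beta N}\quad\text{for all }N\ge1.$$

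*Proof* Fix $x\in K$. For $0<r\le\tau$, let

$$B_r:=\{y\in K:\|y-x\|<r\},\qquad h_r(\xi):=\sup_{y\in B_r}h(y,\xi).$$

As $r\downarrow0$, continuity gives $h_r(\xi)\downarrow h(x,\xi)$. The quotient $(e^{ra}-1)/r$ is nondecreasing in $a$ and, by convexity of $r\mapsto e^{ra}$, in $r$. Hence

$$\frac{e^{rh_r(\xi)}-1}{r}\ \downarrow\ h(x,\xi).$$

The left side is integrable at $r=\tau$, and the limit has negative mean. By monotone convergence, there is an $r$ for which $\rho_x:=\mathbb E[e^{rh_r(\xi)}]<1$.

If $\sum_j h(y,\xi^j)\ge0$ for some $y\in B_r$, then $\prod_j e^{rh_r(\xi^j)}\ge1$. By Markov's inequality and independence, this has probability at most $\rho_x^N$.

Finitely many of the balls obtained in this way cover $K$. Let $c$ be their number and $e^{-\beta}$ the largest of the corresponding $\rho_x$. □

We work under the following conditions.

**Assumption 3.1**

(a) For each $x\in X$ there is a $\tau>0$ with $\mathbb E[e^{\tau\|f(x,\xi)-F(x)\|}]<\infty$.

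(b) The functions $F$ and $f(\cdot,\xi)$, $\xi\in\Xi$, are continuous on $X$.

Assumption 4.1 of [1] consists of (a) and the existence of $\gamma,\sigma>0$ and a measurable $\kappa\ge0$ such that

$$\|f(y,\xi)-f(x,\xi)\|\le\kappa(\xi)\|y-x\|^\gamma\quad(x,y\in X,\ \xi\in\Xi),\qquad \mathbb E[e^{\sigma\kappa(\xi)}]<\infty. \tag{5}$$

Condition (5) makes $f(\cdot,\xi)$ continuous, and taking expectations shows that $F$ is continuous too. Thus the assumption of [1] implies ours.

**Theorem 3.1** *Let $X$ be compact, let (1) and Assumption 3.1 hold, and let $\epsilon>0$. There are $c,\beta>0$ such that, for every $N\ge1$, the following statements hold on an event of probability at least $1-ce^{-\beta N}$, simultaneously for all $\omega\in\mathbb R^n_{++}$, $t\ge0$ and $\delta\ge0$.*

(i) $|v^N(\omega,t)-v(\omega,t)|\le\epsilon\|\omega\|$.

(ii) *Every $\delta$-optimal point of (3) is a $(\delta+2\epsilon\|\omega\|)$-optimal point of (2).*

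*Proof* The bounded set $F(X)$ meets only finitely many cubes of a grid of mesh $\epsilon/2$. For each such cube, choose a point of $X$ that $F$ maps into it. This gives a finite set $Z\subseteq X$ such that every $x\in X$ has a $z\in Z$ with $F(z)\preceq F(x)+\frac\epsilon2\mathbf 1$.

For $i=1,\dots,n$, apply Lemma 3.1 to

$$F_i(x)-f_i(x,\xi)-\epsilon\ \text{ on }X\qquad\text{and}\qquad f_i(z,\xi)-F_i(z)-\tfrac\epsilon2\ \text{ on }Z.$$

Both functions are continuous and have negative means. The first satisfies the moment condition because it is at most $\max_XF_i-u_i$. The second satisfies it by Assumption 3.1(a), because $Z$ is finite. Adding the $2n$ bounds, we find that outside an event of probability at most $ce^{-\beta N}$,

$$F\preceq\hat f^N+\epsilon\mathbf 1\ \text{ on }X,\qquad \hat f^N\preceq F+\tfrac\epsilon2\mathbf 1\ \text{ on }Z. \tag{6}$$

Suppose that (6) holds. Fix $\omega$ and $t$, and omit them from $s$, $v$ and $v^N$. For $x\in X$ and its point $z\in Z$, we have $\hat f^N(z)\preceq F(x)+\epsilon\mathbf 1$. Therefore (4) gives

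$$s(F(x))\le s(\hat f^N(x))+\epsilon\|\omega\|,\qquad v^N\le s(\hat f^N(z))\le s(F(x))+\epsilon\|\omega\|. \tag{7}$$

Taking infima over $x$ proves (i). If $x$ is $\delta$-optimal for (3), then (7) and (i) give

$$s(F(x))\le v^N+\delta+\epsilon\|\omega\|\le v+\delta+2\epsilon\|\omega\|,$$

which is (ii). □

Taking $t=\delta=0$ and $\|\omega\|\le1$ gives [1, Theorem 4.1]. Part (i) is the convergence of the optimal values, uniformly in $\omega$. Part (ii) places every SAA solution in the set

$$\mathcal M^\epsilon(F(X),0)=\bigcup_{\omega\in\mathbb R^n_{++},\ \|\omega\|\le1}\{x\in X:s_{\omega,0}(F(x))\le v(\omega,0)+2\epsilon\},$$

so the deviation in [1, (24)] vanishes on our event. Here solution sets are read as subsets of $X$, as they are in the proofs in [1]. Taking $t>0$ gives [1, Theorem 5.2] in the same way, with constants independent of $t$. A bound on the weights must be understood in its statement about optimal values as well, since for $n=1$ the error $v^N-v$ is proportional to $\omega$.

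It matters that (ii) compares problems with the same weight. The unions $\mathcal M^\epsilon(F(X),t)$ in [1] admit arbitrarily small weights, for which every feasible point is $2\epsilon$-optimal. Read literally, they equal $X$, so [1, (24) and (36)] hold automatically. Part (ii) is the substantive statement that the argument in [1] establishes.

This completes the proof of the main theorem. The rest of the section compares it with the route through uniform convergence. First, nothing is lost by our use of (1): under (5), the same lemma yields the uniform law [1, Lemma 4.2], and (1) becomes unnecessary.

**Corollary 3.1** *Let $X$ be compact and let Assumption 3.1(a) and (5) hold, but not necessarily (1). For every $\epsilon>0$ there are $c,\beta>0$ such that*

$$\operatorname{Prob}\Big\{\max_{x\in X}\|\hat f^N(x)-F(x)\|_\infty\ge\epsilon\Big\}\le ce^{-\beta N}\quad\text{for all }N\ge1.$$

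*The conclusions of Theorem 3.1 then hold for any $u\in\mathbb R^n$.*

*Proof* Fix $x_0\in X$. For all $x\in X$,

$$\|f(x,\xi)-F(x)\|\le\|f(x_0,\xi)-F(x_0)\|+\big(\kappa(\xi)+\mathbb E[\kappa(\xi)]\big)(\operatorname{diam}X)^\gamma.$$

By the Cauchy–Schwarz inequality, the right side has a finite exponential moment of some positive order. Lemma 3.1 therefore applies on $X$ to the $2n$ functions $\pm(f_i-F_i)-\epsilon$, which proves the bound.

Next, $|s_{\omega,t}(y)-s_{\omega,t}(y')|\le\|\omega\|\,\|y-y'\|_\infty$ for all $y,y'\in\mathbb R^n$. For $t=0$ this follows from the triangle inequality. For $t>0$ it follows from (4), whose proof in that case does not use $y,y'\succeq u$. Outside the exceptional event, (7) thus holds with $z=x$, and (i) and (ii) follow as before. □

Second, Theorem 3.1 covers problems for which the uniform law is false.

**Example 3.1** Let $n=1$, $X=[0,1]$, $u=-1$ and $\operatorname{Prob}\{\xi=k\}=1/(k(k+1))$ for $k=1,2,\dots$. Let $\varphi_k:X\to[0,1]$ be continuous, attain the value $1$, and vanish outside $(1/(k+1),1/k)$. Put $f(x,k):=k^{3/2}\varphi_k(x)$.

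For fixed $x$, the variable $f(x,\xi)$ takes at most two values. The mean $F=\sum_k\frac{\sqrt k}{k+1}\varphi_k$ is continuous, because the intervals are disjoint and the coefficients tend to zero. Hence Theorem 3.1 applies.

Now let $k_N:=\lceil N^{3/4}\rceil$. With probability $1-(1-1/k_N)^N\to1$, one of the first $N$ samples is at least $k_N$, and then $\max_X\hat f^N\ge N^{1/8}$. Since $F\le\frac12$, the uniform error $\max_X|\hat f^N-F|$ tends to infinity in probability.

## 4 Smoothing Approximation

The other rate estimate in [1] concerns the error caused by smoothing. We include it for completeness, with the perturbation argument of [1] reduced to one chain of inequalities. Let $X(\omega,t)$ be the solution set of (2).

**Theorem 4.1** *Let (1) hold, let $\Omega\subseteq\mathbb R^n_{++}$, and let $\alpha,\nu>0$. Suppose that, for every $\omega\in\Omega$, the set $X(\omega,0)$ is nonempty and*

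$$s_{\omega,0}(F(x))\ge v(\omega,0)+\alpha\,d(x,X(\omega,0))^\nu\quad\text{for all }x\in X. \tag{8}$$

*Then, for all $t>0$ and $\omega\in\Omega$,*

$$\mathbb D\big(X(\omega,t),X(\omega,0)\big)\le\Big(\frac{t\log n}{\alpha}\Big)^{1/\nu}.$$

*The same bound holds when both sets are replaced by their unions over $\omega\in\Omega$.*

*Proof* A sum of $n$ positive terms lies between its largest term and $n$ times that term. Hence $s_{\omega,0}\le s_{\omega,t}\le s_{\omega,0}+t\log n$ on $F(X)$. For $x\in X(\omega,t)$, it follows that

$$\alpha\,d(x,X(\omega,0))^\nu\le s_{\omega,0}(F(x))-v(\omega,0)\le v(\omega,t)-v(\omega,0)\le t\log n.$$

Replacing $X(\omega,0)$ by the union can only decrease the distance. □

Condition (8) is the growth condition [1, (32)] in the form in which it is applied there, that is, with the reference point $u$ included. The theorem gives [1, Theorem 5.1] without convexity and with $1/\alpha$ in place of $3/\alpha$.

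## 5 Concluding Remarks

The exponential convergence theorem of Fliege and Xu follows from one monotone limit, Markov's inequality, compactness and the monotonicity of the scalarization. Since (6) does not involve the scalarization, the same event serves every family of scalarizing functions that satisfies (4).

Like the theorem in [1], ours does not give explicit values of $c$ and $\beta$. Explicit sample sizes require quantitative regularity assumptions, and for that purpose estimates such as those in [4] remain the appropriate tool.
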